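\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\T{\mathcal{T}}
\def\A{\mathcal{A}}
\def\Z{\mathcal{Z}}
\def\la{\langle}
\def\ra{\rangle}
\def\eps{\varepsilon}
\def\val{\mathrm{val}}
\def\poly{\mathrm{poly}}

\title{When sphere covering is optimal for\\ tensor nuclear norm minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nuclear norm of an $n_1\times n\times n$ tensor can be minimized under linear constraints, to relative accuracy $\eps$, by covering a sphere with about $\eps^{-(n_1-1)/2}$ points. We determine when this cost can be avoided. For every fixed $n_1$, we give a randomized algorithm whose running time is $\min\{n,\eps^{-1/2}\}^{n_1-1}$ times a polynomial in the input length and $\log(1/\eps)$. The degree of this polynomial does not depend on $n_1$. Under the randomized Strong Exponential Time Hypothesis, the bound is optimal up to such a polynomial, even for evaluating the spectral or nuclear norm of a given tensor. In this sense sphere covering is optimal down to accuracy $n^{-2}$ and no further. We also show, unconditionally, that the adaptive algorithm of Chen, Zhang and Jiang takes $\Theta(\eps^{-(n_1-1)/2})$ iterations in the worst case, even on tensors whose size does not grow with $1/\eps$.
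\end{abstract}

\section{Introduction}
This paper is about the computational complexity of the problem
\begin{equation}\label{P}
\min_{\T\in\R^{n_1\times n_2\times n_3}}\ \|\T\|_*\quad\text{s.t.}\quad \la\A_\ell,\T\ra=b_\ell,\quad \ell=1,\dots,d,\tag{TNN-Min}
\end{equation}
where $\|\cdot\|_*$ is the tensor nuclear norm and the $\A_\ell$ are linearly independent. Tensor completion \citep{YZ} is a special case. So is the evaluation of the nuclear norm, where all entries are prescribed. So is the evaluation of the spectral norm, because the single constraint $\la\A,\T\ra=1$ gives the optimal value $1/\|\A\|_\sigma$.

Both norms are NP-hard to compute \citep{HL,FL}. In many applications, however, one dimension is short: it counts color channels, days, or types of customer behavior. \citet{CZJ} exploit this by discretizing only the unit sphere of $\R^{n_1}$ and treating the two long modes by semidefinite programming. A fixed covering with $O(\eps^{-(n_1-1)/2})$ points gives relative accuracy $\eps$. To escape this exponential cost, they propose to select the points adaptively. They prove asymptotic convergence, and they ask for stronger guarantees and for more efficient ways of finding the relevant points.

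Behind these questions lies a more basic one. Is the cost of covering the sphere a defect of one method, or is it the cost of the problem? We show that the answer changes at $\eps\approx n^{-2}$, where $n=\min\{n_2,n_3\}$.

\subsection{Challenge, ideas and contributions}
\paragraph{Main challenges.}
The usual hardness reductions let $n_1$ grow with the number of Boolean variables, so they say nothing when $n_1$ is fixed. To match the covering bound, each coordinate of a sphere point must encode one of $M$ values, while the relative gap stays near $M^{-2}$. Losing any further power of $M$ in the gap would shrink the exponent by a constant factor. The standard reduction from a norm to its dual norm has exactly such a loss.

On the algorithmic side, the spectral norm can be found from a polynomial system with about $n^{n_1-1}$ solutions. To match the lower bound, we must find them all at an average cost per solution whose exponent does not depend on $n_1$. We cannot even afford to compare every pair of solutions.

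\paragraph{Sketch of the idea.}
For the lower bound, we build a quadratic form on a tree. Eliminating a leaf produces a narrow bump in one coordinate of the sphere point. Eliminating the next level multiplies these bumps, approximately, and the root counts the satisfied clauses. Each leaf reads just one coordinate, so the tails of the bumps are summable, and this preserves the gap. To pass to the nuclear norm, we hide the assignment behind pairwise independent masks. The averaged witnesses then lie in a known subspace of polylogarithmic dimension, where duality costs almost nothing.

For the upper bound, we follow all solution paths of a homotopy by Taylor series of high order. Poor conditioning then affects only the working precision. A step is short only if the path passes near a ramification point on its own sheet, and B\'ezout's theorem bounds the number of such points over all paths together.

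\paragraph{Contributions.}
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item \emph{A faster algorithm at high accuracy.} Theorem~\ref{thm:upper} solves \eqref{P} in time $\min\{n,\eps^{-1/2}\}^{n_1-1}$ times a polynomial of absolute degree.
\item \emph{A matching lower bound for all algorithms.} Theorem~\ref{thm:lower} shows that, under the Strong Exponential Time Hypothesis, the exponent is optimal up to an additive absolute constant. This holds for \eqref{P} and for each of the two norms.
\item \emph{The worst case of the adaptive algorithm.} Theorem~\ref{thm:adaptive} shows that the algorithm of \citet{CZJ} may need as many points as a fixed covering, up to a constant factor. No complexity assumption is used, and the subproblems have no ties.
\end{enumerate}

\subsection{Related literature}
\emph{Tensor norms with one fixed dimension.}
The closest work is that of \citet{HJL}. They show that both norms are computable in polynomial time for fixed $n_1$, and they give approximation schemes based on spherical grids; see also \citet{HHJL}. Algorithms for few quadratic forms \citep{Bar,GP} give the bound $n^{O(n_1)}$, with an unspecified constant multiplying $n_1$. Our results identify that constant as $1$. For $n_1=2$, \citet{FLi} give exact semidefinite formulations.

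\emph{Lower bounds.}
The hardness results of \citet{HL}, \citet{FL} and \citet{THZ} let all dimensions grow. \citet{KKW} prove hardness, parameterized by dimension, for maximizing norms over polytopes. We know of no earlier lower bound on the exponent for tensor norms with fixed $n_1$. Our masks are inspired by the locally simulatable witnesses of \citet{BG}.

\emph{Path tracking and cutting planes.}
Certified path tracking with Taylor models is developed by \citet{vdH} and \citet{GL}. \citet{KMS} bound the cost of univariate path lifting through critical values. What we add is a count of all steps on all paths of a multivariate system. For exchange methods, packing bounds are standard \citep{MB}, and linear convergence is known under nondegeneracy assumptions \citep{FGW}.

\subsection{Organization and notation}
Section~\ref{sec:pencil} fixes definitions and records a lifting lemma. Sections~\ref{sec:upper}, \ref{sec:lower} and~\ref{sec:adaptive} present the three theorems, and Section~\ref{sec:end} concludes. The longer proofs are in the appendix.

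Throughout, $n_1\ge2$ is fixed and $q:=n_1-1$. We write $\B^{n_1}$ for the unit sphere of $\R^{n_1}$, and $\val$ for the optimal value of \eqref{P}. Constants in $O(\cdot)$ and the coefficients of $\poly(\cdot)$ may depend on $n_1$. \emph{The degree of $\poly(\cdot)$ never does.} Running times count bit operations, tensors are stored densely, and randomized algorithms succeed with probability at least $2/3$. Auxiliary symbols are local to each section or proof.

\section{Tensor norms and affine pencils}\label{sec:pencil}
For a tensor $\Z$ with slices $Z_1,\dots,Z_{n_1}$, put $\Z(x)=\sum_ix_iZ_i$. The two norms are
\[
\|\Z\|_\sigma=\max_{x\in\B^{n_1}}\|\Z(x)\|_\sigma,\qquad \|\T\|_*=\max_{\|\Z\|_\sigma\le1}\la\T,\Z\ra .
\]

\begin{definition}
Let $0<\eps<1$. An \emph{$\eps$-approximation} of $v\ge0$ is a number in $[v,(1+\eps)v]$. An \emph{$\eps$-solution} of \eqref{P} is a feasible $\T$ together with a number $V$ such that $\|\T\|_*\le V\le(1+\eps)\val$.
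\end{definition}

Suppose that $\|\Z\|_\sigma=y^\top\Z(x^*)z$ for unit vectors $x^*,y,z$. The linear function $x\mapsto y^\top\Z(x)z$ is maximized over the sphere at $x^*$, so it equals $\|\Z\|_\sigma\la x,x^*\ra$. Hence
\begin{equation}\label{eq:cap}
\|\Z(x)\|_\sigma\ge|\la x,x^*\ra|\,\|\Z\|_\sigma\qquad\text{for all }x.
\end{equation}
This is the inequality behind sphere covering \citep{HHJL}.

Our constructions need constant terms, which the next lemma supplies. Put $S(x)=\left[\begin{smallmatrix}0&x^\top\\x&0\end{smallmatrix}\right]$.

\begin{lemma}\label{lem:lift}
Let $H(x)=H_0+\sum_ix_iH_i$ with symmetric $H_i$. Define its \emph{lift} $\Z$ by
\[
\Z(x)=S(x)\otimes H_0+I_{n_1+1}\otimes\sum_ix_iH_i .
\]
For $x\in\B^{n_1}$ we have $\|\Z(x)\|_\sigma=\max\{\|H(x)\|_\sigma,\|H(-x)\|_\sigma\}$. Moreover, $\hat y=(1,x)\otimes y$ satisfies $\hat y^\top\Z(x)\hat y=2y^\top H(x)y$ and $\|\hat y\|^2=2\|y\|^2$.
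\end{lemma}
\begin{proof}
The eigenvalues of $S(x)$ are $1$, $-1$ and $0$, and $(1,x)$ is an eigenvector for $1$. Diagonalizing $S(x)$ splits $\Z(x)$ into $H(x)$, $-H(-x)$, and copies of their average.
\end{proof}

\section{An algorithm that beats sphere covering at high accuracy}\label{sec:upper}

\begin{theorem}\label{thm:upper}
A randomized algorithm finds an $\eps$-solution of any rational instance of \eqref{P} of bit length $L$ in time
\[
\min\{n,\eps^{-1/2}\}^{n_1-1}\cdot\poly\big(L,\log(1/\eps)\big).
\]
The same bound holds for $\eps$-approximating the spectral norm and the nuclear norm.
\end{theorem}

The main step applies to any polynomial that is cheap to evaluate. Its proof is in Appendix~\ref{app:homotopy}.

\begin{proposition}\label{prop:homotopy}
Let $D\ge2$ be even. Let $p\in\mathbb Q[\xi_1,\dots,\xi_q]$ have degree at most $D$ and coefficients of modulus at most $2^b$. Suppose that $p$ can be evaluated exactly at a point of $\mathbb Q(\mathrm i)^q$ of bit length $s$ in time $\poly(D,b,s)$. There is a randomized algorithm with running time $D^q\poly(D,b)$ which, if $p$ has a zero in $[-1,1]^q$, finds $\xi\in\mathbb Q^q$ with $p(\xi)\le3q+1$.
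\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Assume $n_3=n$. We first distinguish $\|\Z\|_\sigma\ge1$ from $\|\Z\|_\sigma\le1-2^{-s}$. We can test $\|Z_1\|_\sigma\ge1$ directly, so assume $\|Z_1\|_\sigma<1$. For $i\le n_1$ and $\xi\in\R^q$, let $x$ be $\xi$ with a $1$ inserted in position $i$, and put
\[
p_i(\xi)=5q\,2^{sn}\det\big(\|x\|^2I_n-\Z(x)^\top\Z(x)\big).
\]
This polynomial has degree at most $2n$ and coefficients of polynomial bit length. Evaluating it takes one determinant.

If $\|\Z\|_\sigma\le1-2^{-s}$, all eigenvalues of the matrix are at least $2^{-s}$, so every $p_i\ge5q$ on $\R^q$. If $\|\Z\|_\sigma\ge1$, connectedness of the sphere gives a unit $x$ with $\|\Z(x)\|_\sigma=1$. Dividing $x$ by a coordinate of largest modulus gives a zero of some $p_i$ in $[-1,1]^q$. Proposition~\ref{prop:homotopy} separates the two cases. Repetition and bisection then give $s$ bits of $\|\Z\|_\sigma$ in time $n^q\poly(L,s)$.

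Alternatively, take $O(\eps^{-q/2})$ unit vectors such that every unit vector has inner product at least $1/(1+\eps/2)$ with one of them. Let $\nu(\Z)$ be the maximum of $\|\Z(x)\|_\sigma$ over these vectors. We obtain $s$ bits of $\nu(\Z)$ in time $\eps^{-q/2}\poly(L,s)$. By \eqref{eq:cap}, $\nu$ is a norm whose dual lies between $\|\cdot\|_*$ and $(1+\eps/2)\|\cdot\|_*$.

Use whichever of $\|\cdot\|_\sigma$ and $\nu$ is cheaper. A convex function given by an evaluation oracle can be minimized to $s$ bits, in oracle-polynomial time, over a centered convex body given by a weak membership oracle \citep[Section~4.3]{GLS}. One application evaluates the dual norm. A second minimizes the dual norm over a rational parametrization of the feasible set, restricted to a ball of radius $2^{\poly(L)}$. Unless all $b_\ell$ vanish, $\val\ge2^{-\poly(L)}$, so polynomially many bits suffice for an $\eps$-solution.
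\end{proof}

\section{A matching lower bound}\label{sec:lower}
We use the randomized form of the Strong Exponential Time Hypothesis (SETH) of \citet{IP}. It says that for each $\gamma>0$ there is a $k$ such that $k$-SAT on $N$ variables has no randomized algorithm with running time $O(2^{(1-\gamma)N})$.

\begin{theorem}\label{thm:lower}
Assume SETH. Fix $n_1$ and a rational $\alpha>0$, and put $\beta=(n_1-1)\min\{1,\alpha\}$. Consider $n_1\times n\times n$ tensors with integer entries of $O(\log n)$ bits, and let $\eps=n^{-2\alpha}$.
\begin{enumerate}[label=(\roman*)]
\item If $\beta>2$ and $\gamma>0$, no randomized algorithm $\eps$-approximates the spectral norm in time $O(n^{\beta-\gamma})$. The same holds for the value of \eqref{P} with one constraint.
\item There is an absolute constant $c$ such that, if $\beta\ge c$, no randomized algorithm $\eps$-approximates the nuclear norm in time $O(n^{\beta-c})$.
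\end{enumerate}
\end{theorem}

Theorem~\ref{thm:upper} solves these problems in time $n^{\beta+O(1)}$ with an absolute constant in the exponent. For $\alpha\le1$, the factor $n^\beta$ is the size of the covering. For $\alpha>1$, the covering is larger by the factor $n^{(\alpha-1)q}$.

\subsection{Encoding constraints in the spectral norm}
Let $M$ be a power of two. A \emph{system} consists of $m$ constraints on $s\in\{0,\dots,M-1\}^q$. Each constraint names some binary digits of $s$ and gives a nonempty list of distinct allowed values for them. The entries of these lists are the \emph{terms}, indexed by $j=1,\dots,R$. A term \emph{agrees} with $s$ if $s$ has the digits it prescribes. Thus $s$ satisfies the system exactly when $m$ terms agree with it, and otherwise at most $m-1$ do.

\begin{proposition}\label{prop:gadget}
From a system one can construct, in time $(RM)^{2+o(1)}$, a tensor $\A\in\R^{n_1\times n_0\times n_0}$ and numbers $B>0$ and $\eps_0=\Omega(R^{-8}M^{-2})$ with the following properties. We have $n_0=O(RM)$, and the entries of $2\A$ are integers of size $(RM)^{O(1)}$. If the system is satisfiable, then $B<\|\A\|_\sigma\le2B$. Otherwise $\|\A\|_\sigma\le(1-\eps_0)B$.
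\end{proposition}

\begin{proof}
Term $j$ agrees with $s$ if and only if $s_i\in\Omega_{ji}$ for all $i\le q$, for suitable sets $\Omega_{ji}\subseteq\{0,\dots,M-1\}$. Put $P=3R$, $K=12Pqm$ and $\mu=K^{-2}$. For real $s\in\R^q$, define a quadratic form in variables $h$, $v_j$ and $u_{jia}$, where $a\in\Omega_{ji}$:
\begin{equation}\label{eq:Q}
Q_s=(m-\tfrac12)h^2+\sum_j\big[(1+qP^2)v_j^2-2hv_j\big]
+\sum_{j,i,a}\big[(1+K^2(s_i-a)^2)u_{jia}^2-2Pv_ju_{jia}\big].
\end{equation}

\emph{Satisfiable systems.} For integral $s$, set
\begin{equation}\label{eq:witness}
h=1,\qquad v_j=\mathbf 1[j\text{ agrees with }s],\qquad u_{jia}=Pv_j\mathbf 1[s_i=a].
\end{equation}
Each agreeing term contributes $1+qP^2-2-qP^2=-1$. So $Q_s=-\frac12$ if $s$ satisfies the system.

\emph{Unsatisfiable systems.} We claim that $Q_s-\mu\|(h,v,u)\|^2\ge0$ for every real $s$. Let $a_i^0\in\{0,\dots,M-1\}$ be nearest to $s_i$. Then $|s_i-a|\ge|a-a_i^0|/2$ for every $a$ in this range. Since $4\sum_{t\ne0}t^{-2}<14$ and $1/(1-\mu)\le1+2\mu$,
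\[
g_{ji}:=\sum_{a\in\Omega_{ji}}\frac1{1-\mu+K^2(s_i-a)^2}\le\mathbf 1[a_i^0\in\Omega_{ji}]+16\mu .
\]
Minimizing over $u$ leaves the following coefficient of $v_j^2$:
\[
c_j=1+qP^2-\mu-P^2\sum_ig_{ji}\ \ge\ 1-\frac1{8m}+P^2\,\mathbf 1[j\text{ disagrees with }a^0].
\]
Here we used $17qP^2\mu\le1/(8m)$. At most $m-1$ terms agree with $a^0$, so
\[
\sum_j\frac1{c_j}\le(m-1)\Big(1+\frac1{4m}\Big)+\frac R{P^2}\le m-\frac34+\frac19 .
\]
Minimizing over $v$ leaves $h^2$ with coefficient $m-\frac12-\mu-\sum_j1/c_j\ge\frac14-\frac19-\mu>0$. This proves the claim.

\emph{An affine pencil.} For $x\in\B^{n_1}$ put $s_i=qMx_i$ for $i\le q$. Every $s\in\{0,\dots,M-1\}^q$ arises from two sphere points, which differ in the sign of $x_{n_1}$. Let $\Lambda=KqM$ and $\bar a=a/(qM)$, and let $x_{-i}\in\R^q$ be $x$ without its $i$th coordinate. For each variable $u=u_{jia}$ add a vector variable $w=w_{jia}\in\R^q$. In \eqref{eq:Q}, replace $K^2(s_i-a)^2u^2$ by
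\[
\Lambda^2\big[(1+\bar a^2-2\bar ax_i)u^2-2u\la w,x_{-i}\ra+\|w\|^2\big].
\]
The resulting form in $y=(h,v,u,w)$ has a symmetric matrix $G(x)$ that is affine in $x$. On the sphere $1-\|x_{-i}\|^2=x_i^2$, and therefore
\[
y^\top G(x)y=Q_s(h,v,u)+\Lambda^2\sum_{j,i,a}\|w_{jia}-u_{jia}x_{-i}\|^2 .
\]
For a satisfying $s$, the vector $y$ given by \eqref{eq:witness} and $w_{jia}=u_{jia}x_{-i}$ has $y^\top G(x)y<0$. For an unsatisfiable system, the inequality $\|w\|^2\le2\|w-ux_{-i}\|^2+2u^2$ gives $G(x)\succeq(\mu/3)I$ on the sphere.

The diagonal blocks of $G(x)$, indexed by $h$, the $v_j$ and the pairs $(u_{jia},w_{jia})$, have norm at most $6\Lambda^2$. The coupling of $h$ to $v$ has norm $\sqrt R$. The coupling of $v$ to $u$ has norm at most $P\sqrt{qM}$. Thus $\|G(x)\|_\sigma\le B:=8\Lambda^2$. Let $\A$ be the lift of $BI-G(x)$, a pencil that is positive semidefinite on the sphere. Lemma~\ref{lem:lift} gives the result with $\eps_0=\mu/(3B)=1/(24K^4q^2M^2)$.
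\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Given a $k$-CNF formula on $N$ variables, take $M=2^{\lceil N/q\rceil}$ and use the digits of $s$ as the variables. The clauses form a system with $R=N^{O(k)}=M^{o(1)}$. So $n_0\le M^{1+o(1)}$ and $\eps_0=M^{-2-o(1)}$.

Pad $2\A$ with zeros to the least size $n\ge\max\{n_0,M\}$ for which $n^{-2\alpha}\le\eps_0$. Then $n^\beta=M^{q+o(1)}=2^{(1+o(1))N}$. An $\eps$-approximation of the spectral norm, or of its reciprocal, decides the formula. The total time $n^{2+o(1)}+O(n^{\beta-\gamma})$ is $O(2^{(1-\gamma')N})$ for some $\gamma'>0$ independent of $k$. This contradicts SETH.
\end{proof}

\subsection{Passing to the nuclear norm}
Optimizing over a unit ball with an approximate norm oracle loses a factor of the dimension in accuracy. The next lemma makes the dimension negligible. It is proved in Appendix~\ref{app:mask}.

\begin{lemma}\label{lem:mask}
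Fix $k$ and let $q\ge3$. A $k$-CNF formula on $N$ variables can be encoded as an equisatisfiable system with $M=\Theta(2^{N/(q-2)})$ and $R=M^{o(1)}$ such that the following holds for the tensor $\A$ of Proposition~\ref{prop:gadget}. In time $M^{4+o(1)}$ one can compute a basis of a space $W$ of tensors with $\dim W=M^{o(1)}$. If the formula is satisfiable, some $\T\in W$ has $\la\A,\T\ra>B\|\T\|_*$.
\end{lemma}

We also use the following known result on approximately convex minimization. The sources work with a normalized body. Rounding the body and rescaling the function gives the form below, because neither operation changes the ratio of noise to accuracy.

\begin{lemma}[\citealp{BLNR,RL}]\label{lem:noisy}
There is an absolute constant $c_0>0$ with the following property. Let $\Phi\subset\R^D$ be a convex body given by a membership oracle and lying between balls of radii $r_1\le r_2$ about the origin. Let $f$ be convex and $\lambda$-Lipschitz on $\Phi$, and given by an oracle with additive error at most $c_0\eta/D$. Then a randomized algorithm finds $z\in\Phi$ with $f(z)\le\min_\Phi f+\eta$ in time polynomial in $D$, $r_2/r_1$ and $\lambda r_2/\eta$.
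\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Apply Lemma~\ref{lem:mask}. Writing $T_i$ for the slices of $\T$, put
\[
\Phi=\Big\{\T\in W:\sum_i\|T_i\|_*\le n_1\Big\},\qquad f(\T)=\|\T\|_*-\frac{\la\A,\T\ra}{(1-\eps_0)B}.
\]
We have $\|\T\|_*\le\sum_i\|T_i\|_*\le n_1\|\T\|_*$. Hence $\Phi$ contains the nuclear unit ball of $W$, and $\|\T\|_*\le n_1$ on $\Phi$. If the formula is unsatisfiable, then $f\ge0$. If it is satisfiable, then $\min_\Phi f\le-\eps_0$.

Membership in $\Phi$ involves only matrix nuclear norms. In the Frobenius norm, $r_2$, $1/r_1$ and the Lipschitz constant of $f$ are all $O(n_0)$. So Lemma~\ref{lem:noisy} with $\eta=\eps_0/4$ decides the formula with $O(M^C)$ work and queries, for an absolute constant $C\ge5$.

A query needs $\|\T\|_*$ to additive accuracy $c_0\eta/\dim W=M^{-2-o(1)}$. Since $\|\T\|_*\le n_1$, it suffices to round the entries to $O(\log M)$ bits and use relative accuracy $M^{-2-o(1)}$. Pad as in part (i), so that $n\ge M$ and $n^\beta=M^{q+o(1)}$. Take medians of repeated calls to make all answers correct with high probability.

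Let $c=C+5$ and $\beta\ge c$. An algorithm with time $O(n^{\beta-c})$ would decide the formula in time
\[
n^{C+o(1)}(n^2+n^{\beta-c})\le n^{\beta-3+o(1)}\le M^{q-3+o(1)}=2^{(1-1/(q-2)+o(1))N}.
\]
This holds for every $k$ and contradicts SETH.
\end{proof}

\section{The worst case of the adaptive algorithm}\label{sec:adaptive}
Algorithm~1 of \citet{CZJ} starts from a finite set $\Upsilon_0\subset\B^{n_1}$ that spans $\R^{n_1}$. Iteration $t$ computes a maximizer $\Z_t$ of
\begin{equation}\label{eq:relax}
V_t=\max\Big\{\sum_\ell\lambda_\ell b_\ell:\ \Z=\sum_\ell\lambda_\ell\A_\ell,\quad\|\Z(x)\|_\sigma\le1\ \ \forall x\in\Upsilon_t\Big\}.
\end{equation}
It adds to $\Upsilon_t$ a maximizer of $\|\Z_t(x)\|_\sigma$ over the sphere, and it stops if that point is already present. With the whole sphere in place of $\Upsilon_t$, the value of \eqref{eq:relax} is $\val$. By their Theorem~4(i), the dual of \eqref{eq:relax} yields a feasible tensor
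\begin{equation}\label{eq:primal}
\T_t=\sum_{x\in\Upsilon_t}x\otimes\Gamma_x\qquad\text{with}\qquad\sum_x\|\Gamma_x\|_*=V_t=\la\T_t,\Z_t\ra .
\end{equation}

\begin{theorem}\label{thm:adaptive}
Fix $n_1\ge2$ and $\Upsilon_0$. There are constants $c_1,c_2>0$ such that the following hold for all sufficiently small $\eps$.
\begin{enumerate}[label=(\roman*)]
\item On every instance, $(\T_t,V_t)$ is an $\eps$-solution for some $t\le c_1\eps^{-(n_1-1)/2}$.
\item There is an instance with $d=n_1+2$ and $n_2=n_3=(n_1+1)(2q^2+n_1+5)$ on which $\|\T_t\|_*>(1+\eps)\val$ for all $t\le c_2\eps^{-(n_1-1)/2}$. In these iterations $\Z_t$ is unique, and the added point is unique up to sign.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:adaptive}. It makes the algorithm count through a grid on the sphere: each new matrix constraint tightens the relaxation very slightly and steers the maximizer to the next grid point. The format in (ii) does not depend on $\eps$. On rational instances of such a format, the time bound of Theorem~\ref{thm:upper} is polynomial in the input length and $\log(1/\eps)$.

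\section{Conclusion}\label{sec:end}
Under SETH, tensor nuclear norm minimization with one fixed dimension costs $\min\{n,\eps^{-1/2}\}^{n_1-1}$, up to polynomial factors of absolute degree. For $\eps\ge n^{-2}$, no rule for choosing sphere points, and no other method, improves on covering by more than such a factor. For smaller $\eps$, covering can be beaten, although the existing adaptive algorithm does not beat it in the worst case.

We have not optimized the additive constant in the exponent. It matters when $n_1$ is as small as $3$ or $5$, and we make no claim about practical speed there. It also remains open whether Theorem~\ref{thm:upper} can be derandomized.

\appendix
\section{Proofs of lemmas and theorems}

\subsection{Proof of Proposition~\ref{prop:homotopy}}\label{app:homotopy}
We write $|\cdot|$ for the maximum norm on $\mathbb C^q$. A positive number is \emph{moderate} if its logarithm has absolute value at most $\poly(D,b)$. Derivatives of $p$ can be evaluated by univariate interpolation.

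\paragraph{Step 1: the homotopy.}
Put $E=D+1$ and
\[
F_i(t,\xi)=\xi_i^E+t\,\partial_ip(\xi)\quad(i\le q),\qquad J=\det D_\xi F .
\]
Since $\deg\partial_ip<E$, the solution set of $F(t,\cdot)=c$ is bounded, and hence finite, for all complex $t$ and $c$. Considering the largest coordinate gives a moderate $R\ge1$ that bounds all solutions with $|t|,|c|\le2$. Choose a moderate $\Lambda\ge16$ that bounds the following operator norms on $\{|t|\le2,\ |\xi|\le R+1\}$: those of the first two derivatives of $F$, of the first derivatives of $J$ and $p$, and of the adjugate of $D_\xi F$.

Suppose that $F(t_0,\xi_0)=c_0$, where $t_0\in[0,1]$, $|c_0|\le2$ and $|J(t_0,\xi_0)|\ge\theta$ for some $\theta\in(0,1]$. Then $\|D_\xi F(t_0,\xi_0)^{-1}\|\le\Lambda/\theta$. For $|t-t_0|,|c-c_0|\le\theta^2/\Lambda^6$, the map
\[
\xi\mapsto\xi-D_\xi F(t_0,\xi_0)^{-1}(F(t,\xi)-c)
\]
is therefore a $\frac12$-contraction of the ball $|\xi-\xi_0|\le\theta/\Lambda^3$ into itself. This has two consequences.
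\begin{enumerate}[label=(I\arabic*)]
\item The ball contains exactly one solution of $F(t,\xi)=c$. It is holomorphic in $t$, and Newton's method computes it to any precision. At this solution $|J-J(t_0,\xi_0)|\le\theta/2$.
\item Every $\xi$ in the ball satisfies $|\xi-\xi_0|\le(2\Lambda/\theta)\,|F(t_0,\xi)-c_0|$.
\end{enumerate}

\paragraph{Step 2: a random right-hand side.}
Put $\theta_0=(2R)^{-q}/10$ and $\kappa=\theta_0^2/\Lambda^6$. Draw $c$ uniformly from $[0,1]^q+\mathrm i[0,\kappa]^q$, generating digits as they are needed. We claim that, for a suitable moderate $\theta\le\theta_0$, the following all hold with probability at least $0.8$.
\begin{enumerate}[label=(E\arabic*)]
\item The point $c$ is a regular value of $F$, so $\Gamma=\{(t,\xi):F(t,\xi)=c\}$ is a smooth complex curve.
\item Every real solution of $F(1,\xi)=\operatorname{Re}c$ has $|J|\ge\theta_0$.
\item Each of the $E^q$ solutions of $F(0,\xi)=c$ continues to a path in $\Gamma$ over $[0,1]$ on which $|J|\ge\theta$.
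\end{enumerate}
Sard's theorem gives (E1) almost surely. By the area formula, (E2) fails with probability at most $\theta_0(2R)^q=0.1$.

For (E3), fix $t\in[0,1]$. The top homogeneous part of $J(t,\cdot)$ is $E^q\prod_i\xi_i^D$. On each complex line with direction $(1,\dots,1)$, therefore, $J$ is a polynomial of degree $qD$ with leading coefficient $E^q$. On that line, the set $\{|J|\le2\theta\}$ lies in $qD$ discs of radius $(2\theta)^{1/(qD)}$ about the roots. By Fubini's theorem, $\{\xi:|\xi|\le R,\ |J|\le2\theta\}$ has volume at most $\Lambda_1\theta^{2/(qD)}$, where $\Lambda_1$ is moderate and independent of $\theta$. The real Jacobian of $F(t,\cdot)$ is $|J|^2$. Hence
\[
\Pr\big[\text{some solution of }F(t,\xi)=c\text{ has }|J|\le2\theta\big]\le4\theta^2\Lambda_1\theta^{2/(qD)}\kappa^{-q}.
\]
Take a grid in $[0,1]$ that contains $0$, has spacing $\theta^2/\Lambda^6$, and has at most $2\Lambda^6/\theta^2$ points. A path that starts with $|J|>\theta$ continues until $t=1$ or $|J|=\theta$. In the latter case, (I1) gives a solution with $|J|\le2\theta$ at a grid point. So (E3) fails with probability at most $8\Lambda^6\Lambda_1\kappa^{-q}\theta^{2/(qD)}$. This is below $0.1$ for a moderate $\theta$.

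From now on assume (E1)--(E3). The algorithm is stopped if it exceeds the time bound proved below.

\paragraph{Step 3: one tracking step.}
The starting points are explicit, since $\xi_i^E=c_i$ at $t=0$. Suppose that we know a point $\xi(t_0)$ of a path to within $\theta/\Lambda^3$. Write $\xi(t_0+\tau)=\sum_ka_k\tau^k$. Let $\rho$ be the minimum of $1$ and the radius of convergence. By (I1), $\rho\ge\rho_0:=\theta^2/\Lambda^6$. The series solves $F=c$ throughout its disc, so $|a_k|\le R\rho^{-k}$.

Choose $K=\poly(D,b)$ with $R2^{-K}\le\rho_0/(8\Lambda)$. By (I1) we can evaluate the series to any precision on $|\tau|=\rho_0/2$. The discrete Cauchy formula with $S>K$ points on this circle gives $a_k$ with error at most $R\rho_0^{-k}2^{1-S}$. So in time $\poly(D,b)$ we obtain a polynomial $\zeta$ whose coefficients approximate $a_0,\dots,a_K$ with total error at most $\rho_0/(8\Lambda)$. By interpolation, compute the coefficients of
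\[
G(\tau)=F(t_0+\tau,\zeta(\tau))-c=\sum_{k\le EK}G_k\tau^k .
\]
For $h=1,\frac12,\frac14,\dots$, evaluate $\sum_k|G_k|h^k$ to within $\rho_0/8$. Accept the first $h$ for which the result is at most $3\rho_0/4$, and move to $\min\{1,t_0+h\}$.

An accepted step stays on the path. Indeed, $|G|\le\rho_0$ along the step. As long as $|\zeta(\tau)-\xi(t_0+\tau)|\le\theta/\Lambda^3$, (I2) improves this bound to $2\theta/\Lambda^5$. By continuity, the improved bound holds along the whole step.

An accepted step is also long. On $|\tau|\le\rho/2$ we have $|\zeta-\xi|\le\rho_0/(4\Lambda)$, so $|G|\le\rho_0/4$. Cauchy's estimates give $\sum_k|G_k|h^k\le\rho_0/2$ for all $h\le\rho/4$. Therefore the accepted $h$ satisfies
\begin{equation}\label{eq:step}
h\ge\rho/8 .
\end{equation}
Each step costs $\poly(D,b)$.

\paragraph{Step 4: counting the steps of all paths.}
Each path has at most $8$ steps with $\rho=1$. Consider a step with $\rho<1$ and open disc of convergence $U$. The series fails to extend across some $t^*\in\partial U$. We have $t^*\notin[0,1]$, because the path is analytic on $[0,1]$. The limit points of $\xi(t)$ as $t\to t^*$ in $U$ form a connected subset of a finite fiber, so there is a single limit $\xi^*$. Near $(t^*,\xi^*)$, the curve $\Gamma$ has a local coordinate $s$ with $t-t^*=s^e$. Here $e\ge2$, since otherwise the series would extend. We charge the step to this ramification point.

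\emph{At most $e$ paths are charged to a given point.} Let $\pi$ be the point of $[0,1]$ nearest to $t^*$. Every open disc centered in $[0,1]$ with $t^*$ on its boundary contains the segment $(t^*,\pi]$. Near $t^*$, this segment has only $e$ lifts to $\Gamma$ that end at $(t^*,\xi^*)$. Two series that induce the same lift agree on the intersection of their discs, and in particular at $\pi$. They then belong to the same path.

\emph{One path charges a given point $O(\log(1/\rho_0))$ times.} The charged steps with $\rho=|t_0-t^*|\in[r,2r)$ start in an interval of length $4r$. By \eqref{eq:step}, their starting points are at least $r/8$ apart, so there are at most $33$ of them. Now sum over dyadic $r$ between $\rho_0/2$ and $1$.

\emph{The sum of the indices is small.} On $\Gamma$, the zeros of $J$ are exactly the ramification points, so they are isolated. At such a point $\xi'(0)\ne0$, because $s$ is a local coordinate on a smooth curve and $t'(0)=0$. Differentiating $F=c$ gives $D_\xi F\,\xi'(s)=-es^{e-1}\partial_tF$. Multiplying by the adjugate shows that $J$ vanishes to order at least $e-1$. In the variables $(t,\xi)$, each $F_i$ has degree $E$ and $J$ has degree at most $qD$. B\'ezout's inequality gives
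\[
\sum e\le2\sum(e-1)\le2qD\,E^q .
\]
So all paths together take $O(DE^q\log(1/\rho_0))$ steps, and the total time is $D^q\poly(D,b)$.

\paragraph{Step 5: the output.}
Evaluate $p$ at the real part of every computed endpoint, and return the best of these points. Suppose that $p$ has a zero in $[-1,1]^q$. Let $\xi^\circ$ minimize the coercive function
\[
p(\xi)+\sum_i\Big(\frac{\xi_i^{E+1}}{E+1}-\xi_i\operatorname{Re}c_i\Big)
\]
over $\R^q$. Each summand is at least $-1$ on $\R$ and at most $2$ on $[-1,1]$. Hence $p(\xi^\circ)\le3q$. Also $F(1,\xi^\circ)=\operatorname{Re}c$. By (E2) and (I1), $F(1,\cdot)=c$ has a solution within $\theta_0/\Lambda^3$ of $\xi^\circ$. The $E^q$ endpoints are distinct, so by B\'ezout's inequality they are all the solutions. One computed endpoint is therefore within $1/\Lambda$ of $\xi^\circ$, and $p\le3q+1$ at its real part.\qed

\subsection{Proof of Lemma~\ref{lem:mask}}\label{app:mask}
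Let $\mathbb F$ be the field with $2^r$ elements, where $r=\lceil\log_2q\rceil$. Fix distinct $\zeta_1,\dots,\zeta_q\in\mathbb F$. Put $L=\lceil N/(r(q-2))\rceil$ and $M=2^{rL}$, and identify $\{0,\dots,M-1\}$ with $\mathbb F^L$ through binary digits. Then $s$ is a $q\times L$ array over $\mathbb F$. It can be written uniquely as
\[
s_i=z_i+g+\zeta_ig'\qquad(i\le q),\qquad z_1=z_2=0,
\]
with $z_i,g,g'\in\mathbb F^L$. Use the digits of $z=(z_3,\dots,z_q)$ as the variables of the formula, adding unused variables if necessary. Each variable is a function of one column of $s$. So each clause is a constraint on at most $k$ columns, that is, on at most $kqr$ digits. This gives an equisatisfiable system with $R=M^{o(1)}$.

For any $s$, satisfying or not, let $x$ be one of its two sphere points. Let $y$ be given by \eqref{eq:witness} and $w_{jia}=u_{jia}x_{-i}$, and put $\hat y=(1,x)\otimes y$. Define
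\[
\T_z=\mathbb E\,[\,x\otimes\hat y\otimes\hat y\,],
\]
where the expectation is over uniform $g,g'$ and a uniform sign of $x_{n_1}$. If $z$ satisfies the formula, then $\hat y^\top\A(x)\hat y>B\|\hat y\|^2$ for every outcome, by Lemma~\ref{lem:lift}. Hence
\[
\la\A,\T_z\ra>B\,\mathbb E\|\hat y\|^2\ge B\|\T_z\|_* .
\]

We claim that $\T_z$ is a polynomial of degree at most $D_0=(2k+5)qr$ in the digits of $z$. Up to a constant, an entry of $x\otimes\hat y\otimes\hat y$ is a product of a monomial of degree at most five in $x$, at most two factors $v_j$, and at most two indicators $\mathbf 1[s_i=a]$. Averaging over the sign removes odd powers of $x_{n_1}$. In even powers, substitute $x_{n_1}^2=1-\sum_{i\le q}x_i^2$. Each remaining $x_i$ is linear in the digits of $s$, and each $v_j$ depends on at most $k$ columns. The entry thus becomes a sum of expressions of the form
\[
(\text{a function of at most $2k+5$ columns of $s$})\times(\text{at most two indicators }\mathbf 1[s_i=a]).
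\]
The indicators factor over the columns, and the columns are independent. Any two different entries of a column are independent and uniform, because the $\zeta_i$ are distinct. So each column outside the chosen $2k+5$ contributes a factor whose expectation does not depend on $z$. This proves the claim.

Let $W$ be the span of the $\T_z$ for which $z$ has at most $D_0$ nonzero digits. By M\"obius inversion, $W$ contains all coefficients of the multilinear polynomial $z\mapsto\T_z$, and hence every $\T_z$. There are $N^{O(D_0)}=M^{o(1)}$ spanning tensors. Each is rational and is computed in time $M^{4+o(1)}$ by enumerating the $M^2$ masks. Gaussian elimination extracts a basis within the same bound.\qed

\subsection{Proof of Theorem~\ref{thm:adaptive}}\label{app:adaptive}
\emph{(i)} If $\|\Z_t\|_\sigma\le1+\eps$, then $\Z_t/(1+\eps)$ is feasible for the whole sphere, so $\|\T_t\|_*\le V_t\le(1+\eps)\val$. Otherwise \eqref{eq:cap} shows that the added point has inner product less than $1/(1+\eps)$ with every point of $\Upsilon_t$. Such points are at mutual distance at least $\sqrt\eps$, so there are $O(\eps^{-q/2})$ of them.

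\medskip\noindent\emph{(ii)} We construct a grid, a rule that steps through it, and then the instance.

\paragraph{The grid.}
Choose orthonormal coordinates with $\mu:=\max_{x\in\Upsilon_0}|x_1|<1$. Fix $a,r>0$ with $a\ge\mu+2r$ and $a+qr\le1-r$. For $x\in\R^{n_1}$, write $x'$ for its first $q$ coordinates. Let $M>2/r$ be an integer, and put $N=M^q$ and $\delta=r^2/(2M^2)$. For $1\le t\le N$, let $k\in\{0,\dots,M-1\}^q$ list the base-$M$ digits of $t-1$, most significant first. Define
\[
\xi^t=ae_1+\frac rMk,\qquad x^t=\Big(\xi^t,\sqrt{1-\|\xi^t\|^2}\Big).
\]
The last coordinate of $x^t$ is at least $r$. For $x\in\Upsilon_0\cup\{x^s:s\ne t\}$ we have $\|x^t\pm x\|\ge r/M$, and so
\begin{equation}\label{eq:sep}
|\la x^t,x\ra|\le1-\delta .
\end{equation}
Put $p=(1,M^{-1},\dots,M^{1-q},0)$ and $\pi_t=a+r(t-1)/N$ for $0\le t\le N$. Then $\la p,x^t\ra=\pi_t$ for $t\ge1$, while $|\la p,x\ra|\le\mu+2/M<\pi_0$ on $\Upsilon_0$.

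\paragraph{The successor rule.}
Extend the digits affinely by $k(x)=(M/r)(x'-ae_1)$. For $j\le q$ put
\[
\phi_j(x)=-j-q\sum_{i>j}\big(M-1-k_i(x)\big),\qquad \Delta_j=\frac rM\Big(e_j-(M-1)\sum_{i>j}e_i\Big)\in\R^q .
\]
For $\tau\in\R$ and $w\in\R^{n_1}$, define
\[
\Psi(x;\tau,w)=\max_{j\le q}\Big\{4\tau\phi_j(x)+\|w'-\tau(x'+\Delta_j)\|_\infty\Big\}-\frac r{n_1}w_{n_1}.
\]
This is the maximum of $2q^2$ functions $\psi$, each linear in $(\tau,w)$ and affine in $x$. Put $\Psi_t=\Psi(x^t;\cdot,\cdot)$ for $t\ge1$, and $\Psi_0(\tau,w)=-\la w,x^1\ra$.

We claim that for $0\le t<N$, the unique minimizer of $\Psi_t(1,w)$ on $\|w\|\le1$ is $x^{t+1}$. This is clear for $t=0$. For $t\ge1$, let $j$ be the last position at which $k_j(x^t)<M-1$, so that $\xi^{t+1}=\xi^t+\Delta_j$. The value $\phi_j(x^t)$ exceeds every other $\phi_i(x^t)$ by at least $1$, and the maximum-norm terms lie in $[0,3]$. Hence
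\[
\Psi_t(1,w)=-4j+\|w'-\xi^{t+1}\|_\infty-(r/n_1)w_{n_1}.
\]
From $\la x^{t+1},w-x^{t+1}\ra\le0$ we get $w_{n_1}-x^{t+1}_{n_1}\le(q/r)\|w'-\xi^{t+1}\|_\infty$. Since $q<n_1$, the claim follows.

\paragraph{The instance.}
The variables of \eqref{eq:relax} are $\lambda=(\tau,v,w)\in\R^{n_1+2}$, and the objective is $\tau+v$. Let $\Z$ be the lift of the block diagonal pencil with blocks
\begin{gather*}
\text{(a) }\tau,\qquad\text{(b) }S(w),\qquad\text{(c) }(1+\delta)\la w,x\ra,\qquad\text{(d) }(1+\delta/2)\tau x_1,\\
\text{(e) }v+\eta\tau\pi_0+\eta^2\Psi_0(\tau,w),\qquad
\text{(f) }v+\eta\tau\la p,x\ra+\eta^2\psi(x;\tau,w)\ \text{ for each }\psi .
\end{gather*}
The map $\lambda\mapsto\Z$ is linear and injective, so it defines independent tensors $\A_\ell$ of the stated format. By Lemma~\ref{lem:lift}, the constraint at $x$ says that every block has norm at most $1$ at both $x$ and $-x$. We choose $\eta>0$ sufficiently small after $M$. The constants in $O(\cdot)$ below may depend on $M$.

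\paragraph{The run.}
Suppose that $t<N$ and that, up to signs, $\Upsilon_t=\Upsilon_0\cup\{x^1,\dots,x^t\}$. We show that the unique maximizer of \eqref{eq:relax} is
\[
\tau=1,\qquad w=x^{t+1},\qquad v=1-\eta\pi_t-\eta^2\Psi_t(1,x^{t+1}).
\]
Every feasible point has $|\tau|\le1$ and $\|w\|\le1$. By (e) if $t=0$, and by (f) at $x^t$ otherwise, it also satisfies
\[
\tau+v\le1+\tau-\eta\tau\pi_t-\eta^2\Psi_t(\tau,w).
\]
For small $\eta$, the right side is strictly increasing in $\tau$. At $\tau=1$ it is maximized only by $w=x^{t+1}$. So it remains to check that the proposed point is feasible.

Blocks (a) and (b) have norm $1$. Block (c) is strictly feasible by \eqref{eq:sep}. Block (d) is strictly feasible because $|x_1|\le1-r$ on $\Upsilon_t$. The blocks (e) and (f) equal $1+O(\eta)$, so they are positive. At $x\in\pm\Upsilon_t$, the largest block in (f) equals
\[
1-\eta\big(\pi_t-\la p,x\ra\big)+O(\eta^2).
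\]
This is less than $1$ except at $x=x^t$, where it is exactly $1$. Likewise, (e) equals $1$ for $t=0$ and is less than $1$ otherwise. This proves feasibility.

On the whole sphere, the blocks (a), (b), (e) and (f) of $\Z_t$ have norm at most $1+O(\eta)$, and (d) has norm at most $1+\delta/2$. Block (c) attains its maximum norm $1+\delta$ exactly at $\pm x^{t+1}$. So the algorithm adds $x^{t+1}$ or its negative, and the induction continues.

\paragraph{The error.}
For $t<N$ we have $V_t=2-O(\eta)$. On the other hand, block (d) at $e_1$ and block (e) give
\[
\val\le\frac1{1+\delta/2}+1+O(\eta)\le2-\frac\delta3+O(\eta).
\]
To bound $\|\T_t\|_*$ itself, let $\mathcal Y$ be the part of $\Z_t$ that comes from (c) and (d). These blocks are strictly feasible on $\Upsilon_t$. So $\|(\Z_t\pm s\mathcal Y)(x)\|_\sigma\le1$ on $\Upsilon_t$ for small $s>0$. By \eqref{eq:primal}, $\la\T_t,\Z_t\pm s\mathcal Y\ra\le V_t=\la\T_t,\Z_t\ra$, and therefore $\la\T_t,\mathcal Y\ra=0$. It follows that
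\[
\|\T_t\|_*\ge\frac{\la\T_t,\Z_t-\mathcal Y\ra}{\|\Z_t-\mathcal Y\|_\sigma}\ge2-O(\eta).
\]
For small $\eta$, we conclude that $\|\T_t\|_*>(1+\delta/7)\val$ for all $t<M^q$. Taking $M=\lfloor r/\sqrt{14\eps}\rfloor$ gives $\delta/7\ge\eps$ and completes the proof.\qed

\end{document}
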